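# Heat Flow Can Make a Sparse Restricted Boltzmann Machine Exponentially Large

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bit-flip heat flow is known to leave the family of restricted Boltzmann machines with two hidden units. We ask how large a machine must be to follow the flow approximately. Size is the number of hidden units plus the sum of the absolute values of the parameters. Error is the Kullback–Leibler divergence from the evolved law to the machine. For each fixed positive time we construct a machine on $n$ visible units, with bounded degrees and weights, whose evolution is at divergence $\Omega(n)$ from every machine of size $e^{cn}$. Up to an arbitrarily small multiple of $n$, none of these machines improves on the uniform law. For a suitable initial machine of polynomial size, constant error requires exponential size after only sixteen expected flips. We also locate the return to polynomial size. Relative to the largest possible remaining entropy deficit, the worst-case error of polynomial-size machines falls from one to zero at time $\frac14\log n-(\frac14+o(1))\log\log n$. The upper bound holds for every initial distribution.

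## 1 Models, size, and the results

On $\{-1,1\}^n$, real parameters $\theta=(b,c_j,w_j)$ define a restricted Boltzmann machine (RBM) with $m$ hidden units:

$$E_\theta(x)=\langle b,x\rangle+\sum_{j=1}^m\log\bigl(1+e^{c_j+\langle w_j,x\rangle}\bigr),\qquad p_\theta\propto e^{E_\theta}.$$

The *degree* of a unit is the number of nonzero weights at it. Define the *size* of the machine, and the error with which size $s$ can approximate a law $\mu$, by

$$|\theta|=m+\|b\|_1+\sum_j\bigl(|c_j|+\|w_j\|_1\bigr),\qquad d_s(\mu)=\inf_{|\theta|\le s}D(\mu\,\|\,p_\theta).$$

Here $D$ is the Kullback–Leibler divergence. We write $H$ for entropy and $u$ for the uniform law. Logarithms are natural, and $C$ denotes absolute constants that may change between occurrences.

The heat semigroup $T_t$ flips each coordinate at rate one. It therefore multiplies the coordinates by independent signs of mean $\rho=e^{-2t}$. Put

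$$\varphi(\rho)=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho),\qquad I_t=n\varphi(e^{-2t}).$$

Then $\frac12ne^{-4t}\le I_t\le ne^{-4t}$. By convexity, every initial law $p$ satisfies

$$d_s(T_tp)\le D(T_tp\,\|\,u)\le I_t .$$

Thus $I_t$ is the largest entropy deficit that can remain at time $t$. It is also the worst-case error of the empty machine.

Ferudun [1] proved that $T_t$ preserves one-hidden-unit machines and, for $n\ge4$, generically leaves the two-hidden-unit model at once. That result is about exact membership. It leaves room for a slightly larger machine to track the solution closely. Our first theorem rules this out in the worst case.

**Theorem 1.** *Fix $t_0>0$ and $\eta>0$. There are $c,K>0$ such that, for all large $n$, some RBM $p$ with at most $Kn$ hidden units, and with all degrees, weights and biases bounded by $K$ in absolute value, satisfies*

$$d_s(T_tp)\ge I_t-\eta n\qquad(t\ge t_0,\ s\le e^{cn}).$$

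*The bound persists if an arbitrary polynomial of degree at most $cn$ may be added to $E_\theta$ at no cost in size.*

The last assertion covers all Markov random fields of order $cn$, with unrestricted coefficients. The growth of size also begins almost immediately.

**Theorem 2.** *Fix $t_1>0$. There is $c>0$ such that, for all large $n$, some RBM $p$ of size at most $n^C$ satisfies*

$$d_s(T_tp)\ge\tfrac12\qquad(16/n\le t\le t_1,\ s\le e^{cn}).$$

At later times, the logarithm of the required size is governed by $I_t$.

**Theorem 3.** *Let $t\ge1$ and $0<\eta<1$.*

*(a) There is $c_\eta>0$, depending only on $\eta$, with the following property. If $n$ is large in terms of $\eta$ and $c_\eta I_t\ge\log n$, then some RBM $p$ of size at most $n^C$ satisfies*

$$d_s(T_tp)\ge(1-\eta)I_t\qquad(s\le e^{c_\eta I_t}).$$

*(b) If $I_t\ge2$, then every probability distribution $p$ satisfies*

$$d_s(T_tp)\le\eta I_t\qquad\text{for }s=n^C\exp\bigl(C\eta^{-2}I_t\log^2(I_t/\eta)\bigr).$$

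**Corollary 4.** *Fix $\kappa>0$, put $t=\frac14\log n-\kappa\log\log n$, and let $n\to\infty$.*

1. *If $\kappa>\frac14$, there are RBMs $p$ of size at most $n^C$ with $d_s(T_tp)=(1-o(1))I_t$ for every polynomially bounded $s$.*
2. *If $\kappa<\frac14$, then $\sup_pd_{n^C}(T_tp)=o(I_t)$, where $p$ ranges over all distributions.*
3. *If $\kappa<\frac1{12}$, this supremum tends to zero.*

For comparison, $I_t\to0$ only when $t-\frac14\log n\to\infty$.

Martens, Chattopadhyay, Pitassi and Zemel [2] showed that the inner-product distribution forces an RBM to have exponentially many units or exponentially large weights. Our notion of size contains the same alternative. Here the hard law is obtained from a small machine by noise alone. The closest phenomena in statistical mechanics are the loss of the Gibbs property under spin flips [3] and long-range conditional mutual information after local noise [4]. Both concern conditional probabilities rather than approximation size.

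For Gaussian diffusions, Dogariu and Bruna [5] give width lower bounds for shallow score networks that become superpolynomial as the error tends to zero. Liu, Yang and Zhu [6] give shallow approximations with dimension-dependent constants. Our lower bounds are exponential at fixed error, and our upper bound is polynomial in the dimension when $I_t$ and $\eta$ are fixed.

## 2 Fixed width: an obstruction for unrestricted weights

For a fixed number of hidden units, an elementary argument works in total variation and needs no bound on the weights.

**Proposition 5.** *Fix $t>0$ and integers $m,M\ge1$. There are RBMs $p$ with $m$ hidden units such that, uniformly over RBMs $q$ with $M$ hidden units,*

$$\|T_tp-q\|_{\mathrm{TV}}\ge1-(M+1)2^{-m}-o(1)\qquad(n\to\infty).$$

*Proof.* Put $K=2^m$. Form $K$ blocks of $\lfloor n/K\rfloor$ sites, indexed by $v\in\{-1,1\}^m$, and leave any other sites uniform. Given hidden spins $h\in\{-1,1\}^m$, give each site of block $v$ the field $n(\langle v,h\rangle-m+1)$. By symmetry $h$ is uniform. With probability $1-o(1)$, block $h$ is all $+1$ and the other blocks are all $-1$. Hence $T_tp$ is within $o(1)$ of the equal mixture of product laws $P_h$, where $P_h$ has field $\beta=\operatorname{artanh}\rho$ on block $h$ and $-\beta$ on the other blocks.

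The $K\times K$ matrix of these fields has affinely independent rows. Choose $\gamma>0$ so that this survives any entrywise perturbation of size $\gamma$.

The law $q$ is a mixture of $2^M$ products whose field vectors lie in an affine space of dimension at most $M$. Call $h$ *matched* if one of these vectors is within $\gamma$ of the field of $P_h$ at all but fewer than $n/(2K^2)$ sites. Choose such a vector for each matched $h$. Every block contains a site that is exceptional for none of them, so the chosen vectors are affinely independent. At most $M+1$ values of $h$ are therefore matched.

An unmatched $P_h$ has Hellinger affinity $e^{-\Omega(n)}$ with every component of $q$, hence with $q$. It follows that $\sum_x\min(T_tp(x),q(x))\le(M+1)/K+o(1)$. $\square$

In particular, the departure from the two-hidden-unit model in [1] can have total variation at least $\frac14-o(1)$.

## 3 An entropy certificate

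Write $e_\omega(x)=e^{i\langle\omega,x\rangle}$. Let $\|G\|_*$ be the infimum of the total variations of complex measures $\alpha$ with $G=\int e_\omega\,d\alpha(\omega)$ on the cube. This is a version of Barron's norm [7]. It is submultiplicative and dominates the supremum norm. Monomials have norm one, since $x_j=-ie^{i\pi x_j/2}$.

**Lemma 6.** *One has $\|E_\theta\|_*\le|\theta|$. If two laws satisfy $|\mathbb E_\mu e_\omega-\mathbb E_\nu e_\omega|\le\varepsilon$ for all $\omega$, then*

$$d_s(\mu)\ge H(\nu)-H(\mu)-s\varepsilon .$$

*This remains true if any $G$ with $\mathbb E_\mu G=\mathbb E_\nu G$ may be added to $E_\theta$.*

*Proof.* For $z=c_j+\langle w_j,x\rangle$ and $B=|c_j|+\|w_j\|_1$, use

$$\log(1+e^z)=\tfrac12z+\tfrac12|z|+\log(1+e^{-|z|}).$$

Clearly $\|z\|_*\le B$. On $[-B,B]$, the function $|z|$ has a cosine series whose coefficients have absolute sum $B$. By Pólya's criterion, the last term is $\log2$ times a characteristic function. Summing over the units gives the norm bound.

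For $q\propto e^{E_\theta+G}$,

$$D(\mu\|q)=D(\nu\|q)+H(\nu)-H(\mu)+(\mathbb E_\nu-\mathbb E_\mu)(E_\theta+G),$$

and $D(\nu\|q)\ge0$. $\square$

Say that an RBM *realizes $G$ within $\varepsilon$* if $E_\theta-G$ is uniformly within $\varepsilon$ of a constant. Sums are realized by pooling hidden units. In the next lemma, part (a) is due to Younes [8]. The other parts combine Barron's sampling argument with a variant of the simulation of symmetric functions in [2].

**Lemma 7.** *(a) Any real function of $r$ variables is realized exactly by at most $2^r$ hidden units attached to those variables.*

*(b) If $G$ is real, $\|G\|_*\le B$, $B\ge1$ and $0<\varepsilon\le\frac12$, then $G$ is realized within $\varepsilon$ at size $(nB/\varepsilon)^C$.*

*(c) Let $V\ge0$ be integer valued on the cube, with at most $n^3$ monomials and coefficients of absolute value at most $n^3$. Let $u_Z$ be uniform on its zero set $Z\ne\emptyset$. For large $n$, some RBM $p$ of size at most $n^C$ satisfies*

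$$|d_s(T_tp)-d_s(T_tu_Z)|\le e^{-n/4}\qquad(t\ge0,\ s\le e^{n/2}).$$

*Proof.* (a) For $|S|\ge2$ and signs $\sigma_i$, take a unit with weights $\lambda\sigma_i$ for $i\in S$ and bias $-\lambda(|S|-1)$. The coefficient of $\prod_{i\in S}x_i$ in its contribution is zero at $\lambda=0$, and is asymptotic to $2^{-|S|}\lambda\prod\sigma_i$ as $\lambda\to\infty$. It therefore takes every real value. Match coefficients in order of decreasing degree, and use visible biases for the linear terms.

For the other parts we first prove a ridge statement. *If $\ell$ is affine with values in $\{0,\dots,R\}$ on the cube, and $|g|\le B$, then $g(\ell)$ is realized within $\varepsilon$ at size polynomial in $n,R,B$ and $\log(1/\varepsilon)$.*

On $\{0,\dots,R\}$, solving a triangular system gives

$$g(\ell)=g(0)+\sum_{j<R}\gamma_j(\ell-j-\tfrac12)_+ .$$

The second differences of $g$ are $(\gamma_{j-1}+\gamma_j)/2$, so $|\gamma_j|\le8BR$. Also $\ell^2=2\sum_{j<R}(\ell-j-\frac12)_+$. With $K=8BR+2\log(R/\varepsilon)$,

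$$g(\ell)=g(0)+\sum_{j<R}(\gamma_j+K)(\ell-j-\tfrac12)_+-\tfrac K2\ell^2 .$$

Each term of the sum is within $e^{-(\gamma_j+K)/2}\le\varepsilon/R$ of one hidden unit. The last term is quadratic in $x$. It is realized exactly at polynomial size, because $\log(1+e^{w(x_i\pm x_j)})$ is an affine function plus $\pm\frac12x_ix_j\log\cosh w$. This proves the ridge statement.

(b) Write $G$ as an integral of phase-shifted cosines against a positive measure of mass at most $2B$. By Hoeffding's inequality and a union bound over the cube, a sample of $O(nB^2/\varepsilon^2)$ cosines approximates $G$ uniformly within $\varepsilon/3$. Round the frequencies to multiples of $2\pi/\Lambda$, with $\Lambda=\lceil CnB/\varepsilon\rceil$, at a further cost of $\varepsilon/3$. Each cosine is now a function of some $\sum_ik_i(1+x_i)/2$ with integers $0\le k_i<\Lambda$. Apply the ridge statement to each.

(c) A monomial is a function of the number of its variables equal to $1$. So the ridge statement realizes $-3nV$ within $e^{-2n}$ at polynomial size. The resulting law has $\|p-u_Z\|_1\le e^{-n}$, and $T_t$ does not increase this distance. The evolved entropies differ by $O(ne^{-n})$, and the evolved means of any $E_\theta$ with $|\theta|\le s$ differ by at most $se^{-n}$. $\square$

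To apply Lemma 6 we use the principle of Haramaty, Lee and Viola [9] that bounded independence plus noise fools products. The proof below is the decomposition of Forbes and Kelley [10, Section 6].

**Lemma 8.** *Suppose that any set of at most $2\ell$ coordinates of a random sign vector $v$ is uniform, where $\ell\ge1$. Let $\xi$ be an independent vector of independent signs of mean $\rho$. Then*

$$|\mathbb E\,e_\omega(v\xi)-\mathbb E_ue_\omega|\le\sqrt n\,\rho^\ell .$$

*Proof.* Expand $e_\omega=\prod_j(\cos\omega_j+ix_j\sin\omega_j)$. Group the monomials of degree at least $\ell$ according to their $\ell$-th smallest index. This gives

$$e_\omega=Q_0+\sum_jQ_j\prod_{k>j}e^{i\omega_kx_k},$$

where $\deg Q_0<\ell$ and $Q_j$ is homogeneous of degree $\ell$ in $x_1,\dots,x_j$. Parseval's identity gives $\sum_{j\ge1}\|Q_j\|_2^2\le1$.

The term $Q_0$ has mean $\mathbb E_ue_\omega$. After averaging over $\xi$, the $j$-th term has modulus at most $\rho^\ell|Q_j(v)|$. Bounded independence gives $\mathbb E|Q_j(v)|\le\|Q_j\|_2$. Sum over $j$ and apply Cauchy–Schwarz. $\square$

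## 4 From codes to maximal error

The machine in Theorem 1 stores each message bit as a product of several visible spins, and displays a sparse encoding of the message. Heat flow erases most of the message while only weakening its encoding. Noisy sparse encodings on expanders are a familiar source of pseudorandomness [11], and the stopping sets below come from erasure decoding [12].

*Proof of Theorem 1.* **The machine.** For an integer $\Delta$, put

$$\delta=\frac1{30000\Delta},\qquad L=\Bigl\lceil\frac{\log(4/\delta)}{2t_0}\Bigr\rceil,\qquad k=\Bigl\lfloor\frac n{\Delta+L}\Bigr\rfloor .$$

Fix $\Delta$ so large that $(L+2)/\Delta\le\eta/4$. Fix $J>0$ with $\varphi(\rho\tanh J)\ge\varphi(\rho)-\eta/2$ for all $\rho\in[0,1]$.

We use a bipartite multigraph with $k$ inputs of degree $5\Delta$ and $\Delta k$ outputs of degree $5$, having the following property.

> (U) For every set $\Sigma$ of at most $\delta k$ outputs, at least $|\Sigma|$ inputs receive exactly one edge from $\Sigma$.

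To obtain it, match half-edges at random and expose the $5r$ edges of a set of size $r\le\delta k$ one at a time. Each hits an input already reached with conditional probability at most $10r/k$. Failure of (U) requires at least $2r$ such repeats. The total failure probability is at most

$$\sum_{1\le r\le\delta k}\Bigl(\frac{e\Delta k}r\Bigr)^r2^{5r}\Bigl(\frac{10r}k\Bigr)^{2r}\le\sum_{r\ge1}(3200e\Delta\delta)^r<1 .$$

Attach $L$ visible spins $z_{i1},\dots,z_{iL}$ to input $i$, and one visible spin $y_j$ to output $j$. Any remaining spins are isolated and are counted as part of $z$. Put $a_i(z)=\prod_lz_{il}$, and let $g_j(a)$ be the product of the $a_i$ over the five edges at $j$. Define

$$p(z,y)\propto\exp\Bigl(J\sum_jy_j\,g_j(a(z))\Bigr).$$

Each interaction is a monomial in at most $5L+1$ spins, and each spin occurs in at most $5\Delta$ interactions. By Lemma 7(a), $p$ is an RBM with the stated bounds.

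**Its evolution.** Under $p$, the vector $z$ is uniform and the $y_jg_j(a(z))$ are independent signs of mean $\tanh J$. Let $(z',y')$ have law $\mu=T_tp$, with $t\ge t_0$. Then $z'$ is uniform and $a(z)=a(z')\zeta$, where the $\zeta_i$ are independent signs of mean $\rho^L\le\delta/4$, independent of $z'$. Consequently

$$y'_j=g_j(a(z'))\,v_j\,\xi'_j\,\xi_j,\qquad v_j=g_j(\zeta).\tag{1}$$

Here $\xi'_j$ and $\xi_j$ are further independent signs, of means $\tanh J$ and $\rho$. Adding the entropies of $z'$, $\zeta$ and $\xi'\xi$ gives

$$H(\mu)\le(n+k)\log2-\Delta k\,\varphi(\rho\tanh J).\tag{2}$$

**A comparison law.** Generate $\zeta$ as follows. Put each input in a set $R$ independently with probability $\rho^L$. Take $\zeta_i=1$ on $R$, and take the other $\zeta_i$ uniform. By Chernoff's bound, $|R|\le\delta k/2$ except with probability $e^{-\delta k/12}$.

Suppose $|R|\le\delta k/2$. Call a set of outputs *stopping* if no input outside $R$ receives exactly one edge from it. Unions of stopping sets are stopping. By (U), a stopping set of size at most $\delta k$ has size at most $\delta k/2$. Hence the union $W$ of all stopping sets of size at most $\delta k$ is itself stopping, and $|W|\le\delta k/2$.

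Let $\Sigma$ be a nonempty set of at most $\delta k/2$ outputs outside $W$. Then $\Sigma\cup W$ is not stopping, so some $i\notin R$ receives exactly one edge from it. This edge comes from $\Sigma$, because $W$ is stopping. Changing the sign of $\zeta_i$ fixes $v_W$ and negates $\prod_{j\in\Sigma}v_j$. Thus, given $R$ and $v_W$, any set of at most $\delta k/2$ of the other $v_j$ is uniform.

When $|R|>\delta k/2$, let $W$ consist of all outputs. Define $\nu$ by (1), with the $v_j$ for $j\notin W$ replaced by fresh uniform signs. For large $n$,

$$H(\nu)\ge(n-\mathbb E|W|)\log2\ge(n-k)\log2.\tag{3}$$

Put $\ell=\lfloor\delta k/4\rfloor$, and condition on $z',R,v_W,\xi'$ and $\xi_W$. Outside $W$, the vector $y'$ is uniform under $\nu$. Under $\mu$ it has the form treated in Lemma 8. Therefore $\mu$ and $\nu$ give equal means to all polynomials of degree at most $2\ell$, and

$$|\mathbb E_\mu e_\omega-\mathbb E_\nu e_\omega|\le\sqrt n\,e^{-2t_0\ell}.$$

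By (2), (3) and the choices of $\Delta$ and $J$,

$$H(\nu)-H(\mu)\ge n\varphi(\rho\tanh J)-(L+2)k-O(1)\ge I_t-\tfrac34\eta n-O(1).$$

Since $\ell$ is linear in $n$, Lemma 6 gives both assertions for small enough $c$. $\square$

*Proof of Theorem 3(a).* Write $I=I_t$. For a small $\gamma=\gamma(\eta)>0$, put

$$c_\eta=\gamma/2,\qquad k=\lfloor\eta I/2\rfloor,\qquad\ell=\lfloor\gamma I/t\rfloor .$$

Since $1\le I\le ne^{-4t}$, we have $t\le\frac14\log n$. Hence $\gamma I/t\ge8$ and $\ell\ge\gamma I/(2t)$. Using $n\le2e^{4t}I$ and $t\ge1$,

$$\sum_{j\le2\ell}\binom nj\le\Bigl(\frac{en}{2\ell}\Bigr)^{2\ell}\le\Bigl(\frac{2e^{5t}}\gamma\Bigr)^{2\ell}\le\exp\bigl(2\gamma I(5+\log(2/\gamma))\bigr)<2^k$$

when $\gamma$ is small enough. The greedy Gilbert–Varshamov argument now gives $n$ vectors in $\mathbb F_2^k$, any $2\ell$ of which are linearly independent.

Use these vectors as the columns of a generator matrix of a linear code $Z$, written with signs. Any $2\ell$ coordinates of $u_Z$ are uniform, and $H(T_tu_Z)\le n\log2-I+k\log2$. Lemmas 6 and 8, with $\nu=u$, give

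$$d_s(T_tu_Z)\ge I-k\log2-s\sqrt n\,e^{-\gamma I}\ge(1-\eta/2)I-1\qquad(s\le e^{c_\eta I}).$$

Finally apply Lemma 7(c), with $V$ the number of violated checks in a parity-check matrix of $Z$. $\square$

## 5 A bounded number of flips

A single random flip re-randomizes the syndrome of a Hamming code. We store in that syndrome a quantity that makes an inner-product constraint easy to check.

*Proof of Theorem 2.* We use the coding theorem for linear codes [13, Section 6.2]: at any rate below the capacity of a binary symmetric channel, there are linear codes with exponentially small decoding error. It gives $\gamma\in(0,\frac14)$ and linear encodings

$$\mathrm{Enc}:\mathbb F_2^k\to\mathbb F_2^{\lfloor n/4\rfloor},\qquad k=\lfloor\gamma n\rfloor,$$

that can be decoded at time $t_1$ with error probability $e^{-\Omega(n)}$. We may assume that the message occupies the first $k$ coordinates. By Fano's inequality and data processing, a uniform message has conditional entropy $o(1)$ given its noisy encoding, uniformly for $t\le t_1$.

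Choose $r$ with $n/4<2^r\le n/2$. For spins $z$ indexed by $\mathbb F_2^r$, let $\sigma(z)=\sum_{v:z_v=-1}v$, read as an integer in binary. For $a,b\in\{0,1\}^k$, let $Q(a,b)=\sum_ia_ib_i$, computed in the integers. Writing codewords with signs, set

$$Z=\{(\mathrm{Enc}\,a,\mathrm{Enc}\,b,z):Q(a,b)=2\sigma(z)\},$$

with any remaining spins free. This is the zero set of the number of violated parity checks plus $(Q-2\sigma)^2$. Each binary digit of $\sigma$ is an affine function of one monomial. So Lemma 7(c) applies, and it suffices to treat $\mu=T_tu_Z$.

Under $u_Z$, the pair $(a,b)$ is uniform subject to $Q$ being even. Given the pair, $z$ is uniform on a fibre of $\sigma$. The density of such a fibre is $1$ plus a combination of monomials of degree exactly $2^{r-1}$. Heat flow multiplies these monomials by

$$\alpha=e^{-2^rt}\le e^{-4}.$$

Thus $\mu=\alpha\mu_1+(1-\alpha)\mu_0$. In both laws the two codewords have evolved for time $t$. In $\mu_1$ the vector $z$ is unchanged, and in $\mu_0$ it is uniform and independent of the rest.

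Define $\nu_0$ like $\mu_0$, but without conditioning on the parity of $Q$. Put $\nu=\alpha\mu_1+(1-\alpha)\nu_0$.

The probability that $Q$ is even is $(1+2^{-k})/2$. Decodability therefore gives $H(\nu_0)-H(\mu_0)\ge\log2-o(1)$. With $h$ the binary entropy, the usual bounds for the entropy of a mixture give

$$H(\nu)-H(\mu)\ge(1-\alpha)\log2-h(\alpha)-o(1)>0.58 .$$

Under $\mu_0$ or $\nu_0$, the conditional mean of $e_\omega$ given $(a,b)$ is a product $f(a)g(b)$ with $|f|,|g|\le1$. The matrix $((-1)^{Q(a,b)})$ has operator norm $2^{k/2}$, so $|\mathbb E(-1)^Qfg|\le2^{-k/2}$ for uniform $a,b$. Consequently

$$|\mathbb E_{\mu_0}e_\omega-\mathbb E_{\nu_0}e_\omega|=\Bigl|\frac{\mathbb E(1+(-1)^Q)fg}{1+2^{-k}}-\mathbb Efg\Bigr|\le2\cdot2^{-k/2}.$$

The same bound holds for $\mu$ and $\nu$, and Lemma 6 completes the proof. $\square$

## 6 The return to polynomial size

Let $U_r$ multiply monomials of degree $\ell$ by $r^\ell$, so that $T_t=U_\rho$. Fix any law $p$ and a time $t\ge1$ with $I_t\ge2$. Put

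$$\mu=T_tp,\qquad N=2I_t\ge n\rho^2,\qquad\beta=\operatorname{artanh}\rho\le1.01\rho,$$

$$F(x)=\log\bigl(2^n\mu(x)\bigr)=\log\mathbb E_{y\sim p}\prod_i(1+\rho x_iy_i).$$

We show that smoothing $F$ slightly costs little, and then reconstruct the smoothed function from much more heavily smoothed ones.

**Lemma 9.** *For $0\le r\le1$ and $A\ge4N$,*

$$\mathbb E_{U_r\mu}F^2\le10N^2,\qquad\mu(F>A)\le e^{-A^2/(16N)},\qquad\mathbb E_\mu(F-U_rF)\le4(1-r)N .$$

*Proof.* Jensen's inequality gives $-N\le\frac n2\log(1-\rho^2)\le\mathbb E_uF\le0$. Flipping one coordinate changes $F$ by at most $2\beta$.

Consider a product law whose coordinate means lie in $[-\rho,\rho]$. By coupling, the mean of $F$ under it is within $n\rho\beta\le2N$ of $\mathbb E_uF$. The variance is at most $n\beta^2\le2N$. By the bounded differences inequality, $F$ exceeds its mean by $a$ with probability at most $e^{-a^2/(4N)}$. Every $U_r\mu$ is a mixture of such laws, which proves the first two bounds.

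For the third, write

$$\mathbb E_\mu(F-U_rF)=\bigl[D(\mu\|u)-D(U_r\mu\|u)\bigr]+D(U_r\mu\|\mu).$$

The quantity $D(U_\rho p\|u)$ equals $n\varphi(\rho)$ minus the mutual information between the initial and current states. By data processing, and since $\varphi'=\operatorname{artanh}$, the bracket is at most $n(\varphi(\rho)-\varphi(r\rho))\le(1-r)n\rho\beta$. By joint convexity and the $\chi^2$ bound on each coordinate, the last term is at most $n(1-r)^2\rho^2/(1-\rho^2)$. Each is at most $2(1-r)N$. $\square$

**Lemma 10.** *Let $\frac12\le r\le1$, and let $k\ge N$ be an integer larger than a suitable absolute constant. There is a real function $P$ with*

$$\|P\|_*\le k^{Ck},\qquad\|P-U_rF\|_{L^2(u)}\le4Nr^k+k^{-k}.$$

*Proof.* Lemma 9 with $r=0$ gives $\|F\|_2\le4N$. If $n\le k^5$, truncate $U_rF$ at degree $k$. Assume from now on that $n>k^5$, so that $\rho\le k^{-2}$.

**Heavy smoothing.** Fix $0\le\lambda\le k^{-5}$. Put each coordinate in a set $S$ independently with probability $\lambda$, and let $x'$ be uniform outside $S$. Then $U_\lambda F(x)=\mathbb E_{S,x'}F(x_S,x')$, and

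$$F(x_S,x')=a_{S,x'}+\log g(x),\qquad g(x)=\mathbb E_{y\sim\pi}e^{Y},\qquad Y=\sum_{i\in S}\log(1+\rho x_iy_i).$$

Here $\pi$ is $p$ reweighted by $\prod_{i\notin S}(1+\rho x'_iy_i)$, and $a_{S,x'}$ is the logarithm of the normalizing constant. By Jensen's inequality, the average of $a_{S,x'}$ lies in $[-N,0]$.

Take $x$ uniform as well. Given $S,x',y$, the products $x_iy_i$ for $i\in S$ are independent uniform signs. For $q=\pm k^2$ we have $|q|\rho\le1$, and hence

$$\mathbb Ee^{qY}\le(1+C\lambda q^2\rho^2)^n\le e^{C\lambda q^2N}\le e^C.\tag{4}$$

Fix a smooth function $w:\mathbb R\to[\frac12,\frac32]$ with $w(z)=e^z$ for $|z|\le\frac14$ and $w(z)=1$ for $|z|\ge1$. Put $\tilde g=\mathbb E_{y\sim\pi}w(Y)$. The Fourier transform of $w-1$ is integrable, and $Y$ is affine in $x$ on the cube. Therefore $\|\tilde g\|_*\le C$.

Take norms over $S,x'$ and $x$ together. Jensen's inequality and (4) give $\|1/g\|_4\le C$ and

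$$\|g-\tilde g\|_4^4\le C\,\mathbb E\bigl[e^{4|Y|};\,|Y|>\tfrac14\bigr]\le Ce^{-k^2/4}.$$

Since $|\log g-\log\tilde g|\le(2+1/g)|g-\tilde g|$, we obtain $\|\log g-\log\tilde g\|_2\le Ce^{-k^2/16}$.

Replace $\log\tilde g$ by its Taylor polynomial in $\tilde g-1$ of degree $\lceil12k\log k\rceil$. As $|\tilde g-1|\le\frac12$, the error is at most $k^{-8k}$. By submultiplicativity, the polynomial has $*$-norm at most $k^{Ck}$. Averaging over $S$ and $x'$ gives a real $P_\lambda$ with

$$\|P_\lambda\|_*\le k^{Ck},\qquad\|P_\lambda-U_\lambda F\|_2\le2k^{-8k}.$$

**Extrapolation.** Take nodes $\lambda_j=jk^{-6}$ for $0\le j\le k$. Let $\alpha_j$ be the values at $r$ of their Lagrange basis polynomials. Then

$$\sum_j|\alpha_j|\le k^{6k}2^k/k!\le k^{6k}.$$

The difference $r^\ell-\sum_j\alpha_j\lambda_j^\ell$ vanishes for $\ell\le k$. For $\ell>k$, the interpolation remainder formula shows that it equals

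$$\prod_j(r-\lambda_j)\cdot h_{\ell-k-1}(r,\lambda_0,\dots,\lambda_k),$$

where $h_d$ is the complete homogeneous symmetric polynomial. Since

$$0\le h_d(r,\lambda_0,\dots,\lambda_k)\le r^d\prod_j(1-\lambda_j/r)^{-1},$$

the difference lies in $[0,r^\ell]$. Parseval's identity gives $\|U_rF-\sum_j\alpha_jU_{\lambda_j}F\|_2\le4Nr^k$. Take $P=\sum_j\alpha_jP_{\lambda_j}$. $\square$

*Proof of Theorem 3(b).* We prove the bound $54\eta I_t$ for $\eta\le\frac12$; rescaling $\eta$ then gives the statement. For a large absolute constant $C_1$, put

$$r=1-\eta,\qquad\Phi=U_rF,\qquad A=C_1\frac N\eta\log\frac N\eta,\qquad k=\lceil3A/\eta\rceil .$$

Lemma 10 gives $P$ with $\|P-\Phi\|_2\le e^{-A}$ and $\|P\|_*\le B:=k^{Ck}$. Here

$$\log B=O\bigl(C_1\log C_1\cdot N\eta^{-2}\log^2(N/\eta)\bigr),\qquad A^2/N=C_1^2N\eta^{-2}\log^2(N/\eta).$$

For large $C_1$ we thus have $\log B\le A^2/(64N)$. Lemma 9 then gives $\mu(F>A)\le e^{-2A}$ and $B^2\mu(F>A)\le e^{-A}$.

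An $L^2$ bound does not control a normalizing constant, so we use

$$G=P-\tau P^2,\qquad\tau=\eta/N .$$

Then $\|G\|_*\le2B^2$ and $G\le\min(P,A)$. By Jensen's inequality, $\mathbb E_ue^\Phi\le\mathbb E_ue^F=1$. Splitting according to whether $P\le\Phi+\eta$, and using Chebyshev's inequality,

$$\mathbb E_ue^G\le e^\eta+e^Ae^{-2A}\eta^{-2}\le e^{2\eta}.\tag{5}$$

On $\{F\le A\}$ we have $\mu\le e^Au$, so $\mathbb E_\mu[(P-\Phi)^2;F\le A]\le e^{-A}$. On this set use

$$G\ge\Phi-|P-\Phi|-2\tau\Phi^2-2\tau(P-\Phi)^2 .$$

On its complement use $G\ge-2B^2\ge\Phi-|\Phi|-2B^2$. Since $\mathbb E_\mu\Phi^2\le\mathbb E_{U_r\mu}F^2\le10N^2$, we obtain

$$\mathbb E_\mu(\Phi-G)\le20\eta N+e^{-A/2}+(4N+4)e^{-A}\le21\eta N.\tag{6}$$

For $q\propto e^G$, Lemma 9, (5) and (6) give

$$D(\mu\|q)=\mathbb E_\mu(F-G)+\log\mathbb E_ue^G\le26\eta N .$$

By Lemma 7(b), an RBM of size $(2nB^2/\eta)^C$ realizes $G$ within $\eta$. This adds at most $2\eta$ to the divergence. The total is at most $27\eta N=54\eta I_t$, and the size has the stated form. $\square$

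*Proof of Corollary 4.* Here $I_t=\Theta((\log n)^{4\kappa})$. For $\kappa>\frac14$, apply Theorem 3(a) with $\eta\to0$ so slowly that $c_\eta I_t/\log n\to\infty$. For $\kappa<\frac14$, apply Theorem 3(b) with $\eta=1/\log I_t$. For $\kappa<\frac1{12}$, take $\eta=1/(I_t\log I_t)$. In the last two cases the exponential factor in the size is $n^{o(1)}$. $\square$

## 7 Scope and open cases

The lower bounds concern worst-case initial machines and equal flip rates. They allow exponentially large weights in the approximating machine, but not arbitrary ones. They also use the divergence $D(T_tp\,\|\,q)$ in this order, which is the excess log-loss on data drawn from $T_tp$.

For total variation, or for unrestricted weights on hidden units of unrestricted degree, we prove only Proposition 5. Tomar [14] has recently obtained exponential lower bounds for computing inner product by real linear combinations of threshold gates with arbitrary weights. We do not derive from them the approximate statement that would be needed here.

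The lower bounds apply to every curve of machines of the stated size, and in particular to the projected entropy flow of [1, Section 5] while it stays within that size. The upper bound is an existence statement. It gives no training algorithm and does not say that the projected flow finds the machine.

Corollary 4 determines the time at which the relative error vanishes. For $\frac1{12}\le\kappa\le\frac14$, we do not know whether polynomial size also achieves vanishing absolute error.

## References

[1] A. Ferudun, *Heat flow leaves two-hidden-unit restricted Boltzmann models*, preprint, October 2026.

[2] J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel, *On the representational efficiency of restricted Boltzmann machines*, Advances in Neural Information Processing Systems **26** (2013).

[3] A. C. D. van Enter, R. Fernández, F. den Hollander, and F. Redig, *Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures*, Communications in Mathematical Physics **226** (2002), 101–130.

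[4] Y. Zhang and S. Gopalakrishnan, *Conditional mutual information and information-theoretic phases of decohered Gibbs states*, arXiv:2502.13210.

[5] E. Dogariu and J. Bruna, *Barron optimal transport I: generative modeling*, arXiv:2610.10875.

[6] F. Liu, Y. Yang, and W. Zhu, *Diffusion score estimation with shallow neural networks: regularity, approximation, and finite-sample rates*, arXiv:2610.27206.

[7] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Transactions on Information Theory **39** (1993), 930–945.

[8] L. Younes, *Synchronous Boltzmann machines can be universal approximators*, Applied Mathematics Letters **9** (1996), 109–113.

[9] E. Haramaty, C. H. Lee, and E. Viola, *Bounded independence plus noise fools products*, SIAM Journal on Computing **47** (2018), 493–523.

[10] M. A. Forbes and Z. Kelley, *Pseudorandom generators for read-once branching programs, in any order*, FOCS 2018. arXiv:1808.06265.

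[11] M. Alekhnovich, *More on average case vs approximation complexity*, FOCS 2003.

[12] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, *Finite-length analysis of low-density parity-check codes on the binary erasure channel*, IEEE Transactions on Information Theory **48** (2002), 1570–1579.

[13] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[14] T. S. Tomar, *Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth*, arXiv:2612.00720.
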